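# Resampling, Zero Curl, and the Steady State of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradley, Gomez-Uribe and Vuyyuru express the steady state of the SGD diffusion through an effective potential, assuming that a certain vector field has zero curl. That field depends on the training set. We ask for which losses the assumption survives resampling, and classify them among analytic losses with $p\ge2$ parameters. Our first two results assume that no per-sample gradient vanishes identically, and that at some point these gradients do not lie on finitely many hyperplanes. First, at zero temperature and for sample size $N\ge p+2$, the curl vanishes for all training sets exactly when the loss locally has exponential-family form in a variance-stabilizing parametrization. The Hessian is then one fixed multiple of the identity at every critical point with full-rank noise. Second, at any fixed positive temperature and for $N\ge p+7$, only coordinatewise quadratic and Gompertz losses remain. Third, for continuous data on a connected domain and a jointly analytic loss, the curl vanishes either for every training set or for almost none. In that setting we also classify the losses on $\mathbb R^p$ for SGD with added isotropic noise, for every $N\ge3$.

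## 1 Introduction

Many explanations of how stochastic gradient descent (SGD) chooses among minima start from a formula for its steady state. Jastrzębski et al. (2017) obtain one for constant isotropic noise. Bradley et al. (2021) allow an arbitrary invertible gradient covariance $D(\theta)$. At temperature $T$, the ratio of learning rate to batch size, they obtain

$$
\rho(\theta)\propto e^{-2v(\theta)/T},\qquad \partial_\theta v=D^{-1}\Big(\partial_\theta U^{tr}+\frac T2\,\partial_\theta\cdot D\Big). \tag{1}
$$

They combine (1) with the *shift* $s_k$ between train and test minima, arguing that temperature trades the depth of $v$ against its curvature, and can thereby lower the shift-curvature $\frac12s_k^TC_k^{test}s_k$.

The potential $v$ exists only if the field in (1) has zero curl, and there is disagreement about how restrictive this is. Chaudhari and Soatto (2018) argue that non-isotropic noise produces a probability current. Bradley et al. reply with examples of anisotropic, nonconstant noise and zero curl, and leave a characterization open. Both arguments treat the train loss $U^{tr}$ and the covariance $D$ as freely specified. In a learning problem, both come from one per-sample loss and one random training set. The sampling that produces the shift therefore also perturbs the curl. This suggests our question:

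> *For which losses does the zero-curl condition survive resampling of the training set?*

With one parameter, every loss qualifies. With two or more, we find short lists, under the analyticity, nondegeneracy and sample-size conditions stated below. To leading order in $T$, the answer is a familiar object of information geometry: exponential families in coordinates where the Fisher matrix is a multiple of the identity. At positive temperature, almost all of these drop out.

One consequence is easy to state. Consider a jointly analytic loss on $\mathbb R^p$, with continuous data on a connected domain and $N\ge p+7$ samples. Suppose that some dataset has a strict minimum with full-rank noise. If the field in (1) has zero curl with positive probability at some $T>0$, then the problem is mean estimation: $U(x,\theta)=\frac c2\|\theta-a(x)\|^2+b(x)$.

Sections 2 and 3 give the setup and the results for more samples than parameters. Section 4 explains how the condition is reduced to small training sets, and Section 5 treats the overparametrized case. The appendices complete the proofs.

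## 2 Setup

Let $\Theta\subset\mathbb R^p$ be open and connected, with $p\ge2$, and let $\mathcal X$ be a set of possible samples. Throughout, the loss $U(x,\theta)$ is real-analytic in $\theta$ and includes any regularization. A training set is an $N$-tuple in $\mathcal X$, with repetitions allowed.

| Symbol | Definition | Notes |
|---|---|---|
| $g_x$ | $\partial_\theta U(x,\theta)$ | Per-sample gradient |
| $\bar g$ | $E_{x\sim tr}[g_x]$ | Gradient of the train loss |
| $D$ | $\mathrm{Cov}_{x\sim tr}[g_x]$ | Diffusion matrix |
| $\partial_\theta\cdot D$ | $(\sum_j\partial_{\theta_j}D_{ij})_i$ | Its divergence |
| $\beta$ | Strength of added isotropic noise | Zero until Section 5 |

We identify vector fields with one-forms and write $d$ for the exterior derivative, or curl. The field of interest is

$$
\mathcal V=(D+\beta^2I)^{-1}\Big(\bar g+\frac T2\,\partial_\theta\cdot D\Big). \tag{2}
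$$

The diffusion approximation of SGD (Li et al., 2017) has current $J=\bar g\rho+\frac T2\partial_\theta\cdot((D+\beta^2I)\rho)$. For $T>0$, a positive density has $J=0$ exactly when $\partial_\theta\log\rho=-\frac2T\mathcal V$. We also allow $T=0$ in (2), which gives the leading term of the effective potential.

**Definition.** For fixed $N$, $T$ and $\beta$, the loss is *curl-free* if, for every training set of size $N$, we have $d\mathcal V=0$ wherever $D+\beta^2I$ is invertible.

**Assumption 1.** (i) At some $\theta_0$, the set $\{g_x(\theta_0):x\in\mathcal X\}$ is not contained in finitely many affine hyperplanes. (ii) No $g_x$ vanishes identically.

We say that the data are *continuous* if $\mathcal X$ is a connected open subset of a Euclidean space and $U$ is jointly analytic in $(x,\theta)$. For continuous data, (i) holds as soon as $D$ is invertible for one dataset at one point. Indeed, if a finite product of affine functions of $g_x(\theta_0)$ vanishes for all $x$, then one factor does, and $D(\theta_0)$ is always singular.

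## 3 Main Results

We begin with the leading order in $T$.

**Theorem 1.** *Let Assumption 1 hold, with $\beta=0$, $T=0$ and $N\ge p+2$. The loss is curl-free if and only if, on some nonempty open subset of $\Theta$,*

$$
U(x,\theta)=c\,\psi(\eta(\theta))-a(x)\cdot\eta(\theta)+b(x),\qquad (\partial_\theta\eta)^T\,\partial_\eta^2\psi\,(\partial_\theta\eta)=I, \tag{3}
$$

*for a constant $c$, an analytic coordinate map $\eta$, an analytic function $\psi$, and some $a(x)\in\mathbb R^p$, $b(x)\in\mathbb R$.*

For $c>0$, the first equation has the form of an exponential-family log-loss, with natural parameter $\eta$, statistic $a(x)$ and log-partition function $c\psi$. The second says that the Fisher matrix in the coordinates $\theta$ is $cI$. Thus SGD is a rescaled natural gradient descent (Amari, 1998). Such coordinates exist locally exactly when the metric $\partial^2\psi$ is flat, and flat Hessian metrics form an infinite-dimensional family (Kito, 1999).

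Nevertheless, none of these losses can distinguish minima by their curvature.

**Corollary 2.** *Let the loss be curl-free under the hypotheses of Theorem 1. For any dataset, the Hessian of the average loss equals $cI$ at every critical point where the gradient covariance is invertible. If $c\neq0$, then $\mathcal V$ has a potential that vanishes at all these points.*

In particular, the shift-curvature at any such test minimum is $\frac c2\|s_k\|^2$, with the same $c$ in every basin.

Our second result treats the full condition at a single positive temperature.

**Theorem 3.** *Let Assumption 1 hold, with $\beta=0$, $T>0$ and $N\ge p+7$. The loss is curl-free if and only if, after a rigid motion of parameter space, there are $c\in\mathbb R$, $0\le m\le p$ and $a(x)\in\mathbb R^p$ such that, throughout $\Theta$,*

$$
\partial_{\theta_i}U(x,\theta)=\begin{cases}c\,\theta_i-a_i(x),&i\le m,\\ \theta_i\big(c\log\theta_i-a_i(x)\big),&i>m.\end{cases} \tag{4}
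$$

*If $c\ne0$, this includes the assertion that $\theta_i>0$ on $\Theta$ for $i>m$. If $c=0$, the logarithmic term is absent.*

The gradient flow in the second line is the Gompertz growth equation. When $c>0$, the noise has full rank, and $\Theta=\mathbb R^m\times(0,\infty)^{p-m}$, the steady state (1) makes $(\theta_1,\dots,\theta_m,\log\theta_{m+1},\dots,\log\theta_p)$ Gaussian. This follows from (5) below.

Third, for continuous data, nothing is lost by requiring zero curl for *every* training set.

**Proposition 4.** *Let the data be continuous, and fix any $N$, $T\geq0$ and $\beta\geq0$. If the loss is not curl-free, then for almost every training set, $d\mathcal V$ is defined and nonzero at almost every $\theta$.*

**Corollary 5.** *Let the data be continuous, with $\Theta=\mathbb R^p$, $\beta=0$, $T>0$ and $N\ge p+7$. Suppose that some dataset has a strict local minimum at which its gradient covariance is invertible. Then exactly one of the following holds.*

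1. *$U(x,\theta)=\frac c2\|\theta-a(x)\|^2+b(x)$ for some $c>0$.*
2. *For almost every training set, $d\mathcal V\ne0$ almost everywhere, so no positive $C^2$ density has zero current on a nonempty open set.*

### 3.1 A simple Poisson example

Suppose that $g_x=E(cy-a(x))$, where $y_i$ depends only on $\theta_i$ and $E$ is diagonal with entries $E_i=d\theta_i/dy_i$. Let $\bar a$ and $S$ be the training mean and covariance of $a(x)$, and write $E_i'=dE_i/d\theta_i$. Then $D=ESE$ and $(\partial_\theta\cdot D)_i=E_i(E_i'S_{ii}+\sum_jS_{ij}E_j')$. Hence

$$
\mathcal V=\sum_{i,j}\Big(cy_i-\bar a_i+\frac T2E_i'S_{ii}\Big)(S^{-1})_{ij}\,dy_j+\frac T2\sum_jE_j'\,dy_j. \tag{5}
$$

Now fit two Poisson rates to count data. With rates $e^{\theta_i}$, we have $g_x=e^\theta-x$, and the curl is $(S^{-1})_{12}(e^{\theta_1}-e^{\theta_2})$. Any sample correlation destroys the potential, even when the two counts are independent in the population.

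With rates $y_i=\theta_i^2/4$, formula (5) applies with $c=1$ and $E_i'=-1/(2y_i)$, giving

$$
d\mathcal V=\frac T4(S^{-1})_{12}\Big(\frac{S_{11}}{y_1^2}-\frac{S_{22}}{y_2^2}\Big)dy_1\wedge dy_2 .
$$

The square-root parametrization thus removes the leading curl but leaves a curl of order $T$.

For the losses (4), take $y_i=\theta_i$ or $y_i=\log|\theta_i|$. Each $E_i'$ is then constant, so (5) is closed. This proves the "if" part of Theorem 3.

## 4 Training Sets on a Simplex

The proofs use only training sets made of $p+1$ distinct samples with multiplicities. Work on an open set where their gradients $g_0,\dots,g_p$ are affinely independent. Write the barycentric coordinates of $\zeta\in\mathbb R^p$ in this simplex as $\pi_i(\theta)+\ell_i(\theta)\cdot\zeta$. Put $e_{jl}=g_j-g_l$ and $q_{jl}=\partial_\theta\cdot(e_{jl}e_{jl}^T)$.

**Lemma 6.** *Let the loss be curl-free with $\beta=0$, and either $T=0$, $N\ge p+2$, or $T>0$, $N\ge p+7$. Then*

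$$
d(\pi_i\ell_i)=0\quad\text{for every } i. \tag{6}
$$

*If $T>0$, then also*

$$
d\big((\ell_i\cdot q_{jl})\,\ell_i\big)=0\quad\text{for distinct } i,j,l. \tag{7}
$$

*Proof.* Give sample $i$ multiplicity $k_i\ge1$ and weight $w_i=k_i/N$. We have $\ell_i\cdot g_j=\delta_{ij}-\pi_i$, $\sum_i\ell_i=0$ and $\sum_ig_i\ell_i^T=I$. Therefore $D\ell_i=w_i(g_i-\bar g)$ and $D^{-1}=\sum_i\ell_i\ell_i^T/w_i$. Also $D=\sum_{j<l}w_jw_le_{jl}e_{jl}^T$. Substitution in (2) gives

$$
0=d\mathcal V=\sum_i\frac{R_i(w)}{w_i},\qquad R_i(w)=-d(\pi_i\ell_i)+\frac T2\sum_{j<l}w_jw_l\,d\big((\ell_i\cdot q_{jl})\ell_i\big).
$$

If $T=0$, the $R_i$ do not depend on $w$. Taking $k_j=N-p$ and all other multiplicities equal to one gives $\sum_iR_i=(1-\frac1{N-p})R_j$ for each $j$. So the $R_j$ are equal, and then they are zero.

If $T>0$, fix $i\ne j$ and all multiplicities except $k_i=t$ and $k_j=n-t$, where $n\ge6$. Then $t(n-t)\,d\mathcal V$ is a polynomial of degree at most four in $t$. It vanishes at $t=1,\dots,5$, hence at $t=0$. Thus $R_i(k/N)=0$ for all integer vectors with sum $N$, $k_i=0$, $k_j\ge6$, and the other entries at least one.

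These lower bounds leave $N-p-5\ge2$ units free. The resulting points therefore include the vertices and edge midpoints of a full-dimensional simplex in $\{w_i=0,\ \sum_l w_l=1\}$. The quadratic $R_i$ must vanish on that whole affine space. Evaluating at $w_j=1$ gives (6), and evaluating at $w_j=w_l=\frac12$ gives (7). ∎

Appendix A compares (6) across overlapping simplices and shows that all per-sample gradients are constant affine combinations of $p+1$ of them. This produces the statistic $a(x)$. Appendix B then finds coordinates $y$ in which each per-sample gradient flow is $\dot y=-(cy-a(x))$. Appendix C uses (7) to determine the map from $y$ to $\theta$.

## 5 More Parameters Than Samples

When $N\le p$, the matrix $D$ is singular. Bradley et al. handle this by adding weight decay, which we include in $U$, and isotropic noise $\beta>0$. The following classification does not need Assumption 1.

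**Theorem 7.** *Let the data be continuous, with $\Theta=\mathbb R^p$, $\beta>0$, $T\ge0$ and $N\ge3$. The loss is curl-free if and only if, after a rigid motion,*

$$
U(x,\theta)=u(x,\theta')+W(\theta''),\qquad \theta=(\theta',\theta'')\in\mathbb R^m\times\mathbb R^{p-m},
$$

*and one of the following holds:*

- *(a) $m\le1$;*
- *(b) $u$ depends on $\theta'$ only through $\|\theta'\|$;*
- *(c) $u(x,\theta')=\frac c2\|\theta'\|^2-a(x)\cdot\theta'+b(x)$.*

In cases (a) and (b) the train loss can have many basins, but the data interact with only one scalar function of the parameters. By Proposition 4, every loss outside this list fails for almost every training set. Ridge regression with $p\geq2$ is already outside it, because a difference of two per-sample losses can be an indefinite quadratic. The proof is in Appendix D.

## 6 Other Related Work

The zero-curl condition is the classical potential condition for a Fokker–Planck equation (Gardiner, 2009). Kwon et al. (2005) analyze currents near a fixed point. Chaudhari and Soatto (2018), Kunin et al. (2021) and Adhikari et al. (2023) study currents in SGD through local models and experiments. These works analyze a given drift and diffusion matrix, and do not classify per-sample losses. The zero-curl examples of Bradley et al. remain correct. Under the hypotheses of Corollary 5, however, a loss other than mean estimation can realize them only on a null set of training sets.

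Mori et al. (2022) and Wojtowytsch (2021) obtain explicit steady states by modeling the noise as a function of the loss. Ziyin et al. (2023) solve models with the exact covariance by reducing them to one dimension. Without zero curl, long-run behavior can still be described by a variationally defined energy (Azizian et al., 2024).

Theorem 1 is similar in spirit to the characterization of Bregman losses by Banerjee et al. (2005), who require the minimizer to be the mean for every distribution. Here no statistic is given in advance. The link between flat Hessian metrics and the associativity (WDVV) equations, rederived in Appendix C, is known (Kito, 1999; Totaro, 2004; Liu et al., 2021). The passage from a gradient-norm condition to constant principal curvatures in Appendix D comes from the theory of transnormal functions (Wang, 1987; Miyaoka, 2013).

## 7 Conclusion and Discussion

Under our hypotheses, asking an effective potential of the form (1) to survive resampling nearly determines the model. At leading order it forces exponential-family form, with the same curvature at all minima that have full-rank noise. At positive temperature it leaves only the losses (4). A theory of how SGD selects among minima of different curvature must therefore allow for probability currents, or treat (1) as an approximation. The test-loss expansion of Bradley et al. does not use zero curl and is unaffected.

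Our results have several limits. They concern exact vanishing in the diffusion approximation, and do not bound the size of the curl. They do not cover nonanalytic losses. For $\beta=0$, they omit $N=p+1$ at zero temperature and $p+1\le N\le p+6$ at positive temperature. Theorems 1 and 3 allow discrete labels, but Theorem 7 and the almost-sure statements need continuous data. A natural next question is whether a small curl for most training sets forces a loss to be close to one on our lists.

## Appendix A. Affine Relations Between Gradients

In Appendices A and B, except for the converse part of Theorem 1, we assume Assumption 1 and the hypotheses of Lemma 6.

Points in $\mathbb R^p$ are in *general position* if any $p+1$ or fewer are affinely independent. By Assumption 1(i), we can successively choose samples $x_0,x_1,\dots$ whose gradients at $\theta_0$, together with the origin, are in general position. This amounts to the nonvanishing of countably many analytic determinants, so it also holds at almost every $\theta$. Call such points *good*. At a good point, each hyperplane contains at most $p$ gradients from the sequence. Any finite configuration in general position can therefore be extended by one of them.

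**Lemma 8.** *Let $g_0,\dots,g_{p+1}$ be per-sample gradients which, together with the origin, are in general position at a good point. Then $\sum_ir_ig_i=0$ throughout $\Theta$, for nonzero constants $r_i$ with $\sum_ir_i=0$.*

*Proof.* Extend the configuration by one more gradient $g_*$, and work on a small ball where general position persists. Let

$$
\mathcal H=\Big\{z\in\mathbb R^{p+2}:\sum_iz_i=0\Big\},\qquad \Pi z=\sum_iz_ig_i .
$$

The kernel of $\Pi$ on $\mathcal H$ is spanned by an analytic vector $r(\theta)$ with nonzero entries. Since $p+2\ge4$, any three coordinate functions are linearly independent on $\mathcal H$.

*Step 1: there is a function $\tau$ with $\Pi\,\partial_\xi r=\tau\xi$ for every direction $\xi$.*

Use a superscript $(j)$ for the simplex that omits $g_j$. If $\sum_lz_l=1$, the $i$th barycentric coordinate of $\Pi z$ in this simplex is

$$
z_i-(r_i/r_j)z_j. \tag{8}
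$$

Exchanging $i$ and $j$ multiplies (8) by $-r_j/r_i$. Hence $\pi_j^{(i)}\ell_j^{(i)}=(r_j/r_i)^2\pi_i^{(j)}\ell_i^{(j)}$. The forms $\pi_j^{(i)}\ell_j^{(i)}$ and $\pi_i^{(j)}\ell_i^{(j)}$ are closed by (6), and $\pi_i^{(j)}\ne0$ by general position with the origin. Thus $d(r_j/r_i)\wedge\ell_i^{(j)}=0$.

Take $\xi=g_k-g_l$. For distinct $i,j\notin\{k,l\}$ we have $\ell_i^{(j)}\cdot\xi=0$, so $\partial_\xi(r_j/r_i)=0$. Therefore $\partial_\xi r$ is a multiple of $r$ plus a vector of $\mathcal H$ supported on $\{k,l\}$. It follows that $\Pi\,\partial_\xi r$ is parallel to $\xi$.

Every edge is thus an eigenvector of the linear map $\xi\mapsto\Pi\,\partial_\xi r$. The three edges of a triangle must share their eigenvalue, and the edges span $\mathbb R^p$. So this map is scalar.

If $\tau\equiv0$, then $\partial_\xi r$ is always parallel to $r$. We can then normalize $r$ to be constant, and the lemma follows by analyticity. Suppose instead that $\tau\ne0$ on an open set, which we shrink as needed. We will derive a contradiction.

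*Step 2: there are constants $\kappa_i$ with*

$$
\frac1\tau=\sum_i\frac{\kappa_i}{r_i},\qquad \sum_i\frac{\kappa_i}{r_i}\,g_i=0. \tag{9}
$$

By Step 1, $(t,\theta)\mapsto t\,r(\theta)$ is a local diffeomorphism onto an open subset of $\mathcal H$. Choose an analytic $z(\theta)$ with $\sum_iz_i=1$ and $\Pi z=0$. Regard $z$ and $\tau$ as functions of $r\in\mathcal H$, homogeneous of degrees $0$ and $1$. By (8) and Step 1,

$$
\pi_i^{(j)}\ell_i^{(j)}=\frac{z_ir_j-z_jr_i}{\tau}\,d\Big(\frac{r_i}{r_j}\Big).
$$

This form is closed, so its coefficient is a function of $r_i/r_j$. Consequently

$$
F_{ij}=\frac1\tau\Big(\frac{z_i}{r_i}-\frac{z_j}{r_j}\Big)
$$

depends only on $(r_i,r_j)$ and is homogeneous of degree $-2$.

For distinct $i,j,k$, the identity $F_{ij}-F_{ik}=F_{kj}$ gives $\partial_{r_i}F_{ij}=\partial_{r_i}F_{ik}$. This derivative is therefore independent of $j$ and depends only on $r_i$. By homogeneity it equals $-2\kappa_i/r_i^3$ for a constant $\kappa_i$. Euler's identity gives $F_{ij}=\kappa_i/r_i^2-\kappa_j/r_j^2$. So $z/\tau$ differs from $(\kappa_i/r_i)_i$ by a multiple of $r$. Summing the coordinates gives the first equation in (9), and applying $\Pi$ gives the second.

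*Step 3: $g_*=\Pi h$ for a constant vector $h$ with $\sum_ih_i=1$.*

Start with the unique such representation $h(\theta)$ that has $h_0=0$. Step 1, applied to $g_1,\dots,g_{p+1},g_*$, gives $\Pi\,\partial_\xi h=\tau'\xi$. Replace $h$ by $h-(\tau'/\tau)r$. Then $\Pi\,\partial_\xi h=0$ and $\partial_\xi h\in\mathcal H$, so $dh=\nu r$ for a one-form $\nu$.

Applying $\Pi$ to $d(\nu r)=0$ yields $\tau\,(\nu(\xi)\xi'-\nu(\xi')\xi)=0$ for all $\xi,\xi'$. Since $p\ge2$, this forces $\nu=0$.

*Step 4: comparison of poles.*

By general position, at most one $h_i$ is zero. Choose $m$ with $h_m\ne0$ and replace $g_m$ by $g_*$. The new affine relation has coefficients $r_i-r_mh_i/h_m$ for $i\ne m$, and $r_m/h_m$ for $g_*$. Since $h$ is constant, it has the same $\tau$. Applying Step 2 to both configurations gives

$$
\sum_i\frac{\kappa_i}{r_i}=\sum_{i\ne m}\frac{\kappa_i'}{r_i-r_mh_i/h_m}+\frac{\kappa_m'h_m}{r_m}
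$$

on an open subset of $\mathcal H$, hence as rational functions on $\mathcal H$.

If $i\ne m$ and $h_i\ne0$, no denominator on the right is proportional to $r_i$, so $\kappa_i=0$. Varying $m$ shows that $\kappa_i=0$ whenever $h_i\ne0$. Thus at most one $\kappa_i$ is nonzero. By (9), exactly one is, and the corresponding $g_i$ vanishes. This contradicts general position with the origin. ∎

Lemma 8 makes each $g_{x_n}$ a constant affine combination of $g_{x_0},\dots,g_{x_p}$. For an arbitrary sample $x$, Assumption 1(ii) provides a good point with $g_x\ne0$. Extend $\{0,g_x\}$ by $p+1$ gradients from the sequence and apply the lemma again. The same conclusion follows for $g_x$.

Define $\eta_i=U(x_0,\cdot)-U(x_i,\cdot)$ for $1\le i\le p$, and put $E=(\partial_\theta\eta)^T$. We have shown that

$$
g_x=g_{x_0}-E\,a(x)\quad\text{on }\Theta, \tag{10}
$$

with $a(x)$ independent of $\theta$. The matrix $E(\theta_0)$ is invertible, and the points $a_n=a(x_n)$ are in general position.

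## Appendix B. The Zero-Temperature Case

**Lemma 9.** *Let $F(\xi,\xi_0)$ be a homogeneous polynomial on $\mathbb R^p\times\mathbb R$ that vanishes whenever $\xi\cdot a_n=\xi_0$ for $p$ distinct indices $n$. Then $F=0$.*

*Proof.* We show by downward induction on $k\le p$ that $F$ vanishes on the subspace defined by any $k$ of these equations. The case $k=p$ is the hypothesis. Inside a subspace defined by $k-1$ equations, the remaining equations define infinitely many distinct hyperplanes, by general position. A polynomial vanishing on all of them vanishes on the subspace. ∎

### Proof of Theorem 1

Where $E$ is invertible, write (10) as $g_x=E(\mu-a(x))$, with $\mu=E^{-1}g_{x_0}$. Let $\epsilon=E^{-1}d\theta$, a vector of one-forms.

Consider a facet formed by $p$ samples of the sequence, lying in the hyperplane $\xi\cdot a=\xi_0$. Up to a constant factor, the barycentric coordinate of the opposite vertex is $\zeta\mapsto\xi\cdot(\mu-E^{-1}\zeta)-\xi_0$. Thus (6) reads

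$$
d\big((\xi\cdot\mu-\xi_0)\,\xi\cdot\epsilon\big)=0.
$$

By Lemma 9, this holds for all $(\xi,\xi_0)$. The coefficient of $\xi_0$ gives $d\epsilon=0$. So near $\theta_0$ there are coordinates $y$ with $\epsilon=dy$.

What remains is $(\xi\cdot d\mu)\wedge(\xi\cdot dy)=0$ for all $\xi$, which means $d\mu=c\,dy$ for a scalar function $c$. Then $dc\wedge dy_i=0$ for every $i$, so $c$ is constant. Shifting $\mu$ and $a$ by the same constant vector, we obtain

$$
g_x=E\,(cy-a(x)),\qquad E=\partial\theta/\partial y=(\partial_\theta\eta)^T. \tag{11}
$$

The matrix $G=\partial\eta/\partial y=E^TE$ is symmetric and positive definite. Since $\partial y/\partial\eta=G^{-1}$ is symmetric, locally $y=\partial_\eta\psi$ with $\partial_\eta^2\psi=G^{-1}$. Integrating (11) and using $EG^{-1}E^T=I$ gives (3).

Conversely, (3) gives (11) with $y=\partial_\eta\psi$. Let $\bar a$ and $S$ be the training mean and covariance of $a(x)$, so that $D=ESE^T$. If $S$ is singular, then $\det D\equiv0$ and there is nothing to prove. Otherwise $\mathcal V=(cy-\bar a)^TS^{-1}dy$, which is closed. The form $(\det D)^2d\mathcal V$ is analytic on $\Theta$, so it vanishes everywhere. ∎

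### Proof of Corollary 2

The identity $E\,\partial_\theta\mu=cI$ holds near $\theta_0$. Multiplying by $(\det E)^2$ and using analyticity extends it to all points where $E$ is invertible.

At a critical point with invertible covariance, $E$ is invertible and $\mu=\bar a$. Differentiating $\bar g=E(\mu-\bar a)$ there gives the Hessian $cI$. For $c\ne0$, the required potential is $v=\frac1{2c}(\mu-\bar a)^TS^{-1}(\mu-\bar a)$. ∎

## Appendix C. Positive Temperature and Random Training Sets

### Proof of Theorem 3

Section 3.1 proves sufficiency. For necessity, Lemma 6 and Appendices A and B give (11). Derivatives below are taken in $y$, along constant vectors. Define the symmetric bilinear map $\Gamma$ by

$$
\partial_u\partial_{u'}\theta=E\,\Gamma(u,u'),\qquad \Gamma_u=\Gamma(u,\cdot)=E^{-1}\partial_uE .
$$

*Step 1: symmetry and commutativity.* Since $G=\partial\eta/\partial y$ is symmetric, the tensor $\partial G$ is totally symmetric. The formula for the Christoffel symbols of $G=E^TE$ then gives $2\Gamma_u=G^{-1}\partial_uG$. In particular, $\Gamma_u$ is self-adjoint with respect to $G$.

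Any family $A_u=M^{-1}\partial_uM$ satisfies $\partial_uA_{u'}-\partial_{u'}A_u+[A_u,A_{u'}]=0$. Applying this to both $\Gamma$ and $2\Gamma$ yields

$$
[\Gamma_u,\Gamma_{u'}]=0,\qquad \partial_u\Gamma_{u'}=\partial_{u'}\Gamma_u. \tag{12}
$$

Thus $\partial\Gamma$ and $\partial^2\Gamma$ are symmetric in all their arguments.

*Step 2: the temperature condition.* Take a facet in the hyperplane $\xi\cdot a=\xi_0$, as in Appendix B, and let $u$ be one of its edges. The corresponding gradient difference is $e=Eu$, and

$$
\partial_\theta\cdot(ee^T)=E\,\Gamma(u,u)+(\partial_\theta\cdot e)\,e .
$$

The form $\ell_i$ of the opposite vertex is a constant multiple of $\xi\cdot dy$. So (7) gives $\xi\cdot\partial_h\Gamma(u,u)=0$ for all $h\perp\xi$. By polarization over the edges, the same holds for all $u\perp\xi$.

Put $Z(u)=\partial_u\Gamma(u,u)$. For each fixed $u$, apply Lemma 9 to the polynomial $\xi\cdot Z(\|\xi\|^2u-(\xi\cdot u)\xi)$. We find that $\xi\cdot Z(u)=0$ whenever $\xi\perp u$. The cubic map $Z$ therefore satisfies $u_iZ_j=u_jZ_i$, so $Z(u)=3Q(u,u)u$ for a symmetric bilinear form $Q$ depending on $y$. Polarizing,

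$$
\partial_h\Gamma(u,u')=Q(u,u')h+Q(u,h)u'+Q(u',h)u. \tag{13}
$$

*Step 3: $\Gamma$ is constant.* Let $L(u)=\partial_u^2\Gamma(u,u)$. By (13), $L(u)=k(u)u$ with $k(u)=3(\partial_uQ)(u,u)$. Total symmetry gives

$$
\frac{d}{dt}\Big|_{t=0}L(u+th)=4\,\partial_h\partial_u\Gamma(u,u)=12(\partial_hQ)(u,u)\,u .
$$

The left side equals $k(u)h$ plus a multiple of $u$. Choosing $h$ independent of $u$ gives $k=0$. Hence $\partial^2\Gamma=0$, and $\Gamma$ is affine in $y$.

The part of the first equation in (12) that is quadratic in $y$ now gives $[\partial_h\Gamma_u,\partial_h\Gamma_{u'}]=0$. Given $h$, choose $u\ne0$ with $Q(u,h)=0$. By (13),

$$
0=[\partial_h\Gamma_u,\partial_h\Gamma_h]\,h=2Q(h,h)^2u .
$$

Thus $Q=0$.

*Step 4: integration.* Fix a point $y^0$. The constant matrices $\Gamma_u$ commute and are self-adjoint for $G(y^0)$, so they have a common $G(y^0)$-orthonormal eigenbasis $u_1,\dots,u_p$. Use it as the coordinate basis for $y$ and $a$.

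The vector $\Gamma(u_i,u_j)$ is parallel to both $u_i$ and $u_j$, so it equals $\gamma_i\delta_{ij}u_i$ for constants $\gamma_i$. Integrating gives $\partial\theta/\partial y_i=e^{\gamma_i(y_i-y_i^0)}o_i$, with constant orthonormal vectors $o_i$.

After a rigid motion, each $\theta_i$ depends only on $y_i$. It satisfies $d\theta_i/dy_i=1$ if $\gamma_i=0$, and otherwise $d\theta_i/dy_i=\gamma_i\theta_i$ with $\theta_i>0$. Substituting in (11) and redefining $a_i(x)$ gives (4) locally.

For $i>m$, the analytic identity $\theta_i\,\partial_{\theta_i}^3U=c$ extends to $\Theta$. If $c\ne0$, it forces $\theta_i>0$ throughout the connected set $\Theta$. In all cases, (4) extends by analyticity. ∎

### Proof of Proposition 4

The form $\det(D+\beta^2I)^3\,d\mathcal V$ extends analytically to the connected set $\mathcal X^N\times\Theta$, and vanishes wherever the determinant does. If the loss is not curl-free, this form is not identically zero, so its zero set has measure zero. Fubini's theorem finishes the proof. ∎

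### Proof of Corollary 5

Mean estimation is curl-free by (5), so the alternatives are exclusive. If the loss is not curl-free, Proposition 4 gives the second alternative.

Suppose it is curl-free. Assumption 1(i) holds by Section 2. The samples with $g_x\equiv0$ form a nowhere dense set. Apply Theorem 3 to the remaining samples, and extend (4) to all samples by continuity.

If $c=0$, a critical point with invertible covariance forces $\bar a=0$. The average loss is then constant and has no strict minimum. So $c\ne0$, and $\Theta=\mathbb R^p$ forces $m=p$. The existence of a minimum gives $c>0$. Completing the square gives the first alternative. ∎

## Appendix D. The Overparametrized Case

Write $U_x=U(x,\cdot)$. Let $V\ne0$ be a subspace with orthogonal projector $P$. We call $V$ a *factor* of an analytic function $F$ on $\mathbb R^p$ if

$$
F(\theta)=\varphi(P\theta)+W((I-P)\theta),
$$

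where either $\dim V=1$ or $\varphi$ is radial about some center in $V$. The factor is *quadratic* if $\varphi$ is a polynomial of degree at most two.

**Lemma 10.** *Let the loss be curl-free under the hypotheses of Theorem 7, and let $f=U_{x'}-U_x$ be nonconstant. Then $U_x$ and $U_{x'}$ have a common factor $V_{xx'}$, with the same $W$ and, if its dimension is at least two, a common center.*

*Proof.* Use a training set in which $x'$ has weight $w$ and $x$ has weight $1-w$. Put $t=w(1-w)$, $e=\partial_\theta f$ and $n=\|e\|^2$. Then $D=t\,ee^T$ and $\partial_\theta\cdot D=t(\frac12\partial_\theta n+e\,\Delta f)$. The Sherman–Morrison formula gives

$$
\beta^2\mathcal V=d\Big(U_x+wf+\frac{Tt}4n\Big)-t\,h_w\,df,\qquad
h_w=\frac{e\cdot g_x+wn+\frac{Tt}4\,e\cdot\partial_\theta n-\frac T2\beta^2\Delta f}{\beta^2+tn}.
$$

Thus $dh_w\wedge df=0$. The weights $w=1/N$ and $1-w$ are distinct and have the same $t$. The difference $h_{1-w}-h_w=(1-2w)n/(\beta^2+tn)$ has nonzero derivative in $n$, so $dn\wedge df=0$.

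Near a point where $e\ne0$, it follows that $f=\phi(r)$, where $r$ is the signed distance to a connected piece $M$ of a level hypersurface. Let $\nu$ be its unit normal. Then

$$
\partial_\theta f(\sigma+r\nu(\sigma))=\phi'(r)\,\nu(\sigma),\qquad\sigma\in M .
$$

Since $f$ is analytic on $\mathbb R^p$, the function $\phi$ extends analytically to $\mathbb R$, and this identity holds for all real $r$. Differentiating along a principal direction $\xi$, with $\partial_\xi\nu=\kappa\xi$, gives

$$
(1+r\kappa)\,\partial_\theta^2f\,\xi=\phi'(r)\,\kappa\,\xi .
$$

So either $\kappa=0$ or $\phi'(-1/\kappa)=0$. The principal curvatures are continuous and take values in a countable set, hence are constant.

We use the theorem of Levi-Civita and Segre: a connected Euclidean hypersurface with constant principal curvatures is an open part of a hyperplane, a sphere, or a spherical cylinder (Cecil and Ryan, 2015, Chapter 3). Up to sign and an additive constant, $r$ is therefore either a linear coordinate along a line $V$, or $\|P\theta-o\|$ for a subspace $V$ of dimension at least two and some $o\in V$. The resulting translation and rotation invariances of $f$ extend to $\mathbb R^p$ by analyticity.

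Locally, $n$, $e\cdot\partial_\theta n$, $\Delta f$ and $h_w$ are now functions of $r$. So is $e\cdot g_x$, and hence so is the derivative $\partial_rU_x$ along the normals. In the linear case this extends globally and integrates to the required splitting. In the radial case, the analytic function $(P\theta-o)\cdot g_x=r\,\partial_rU_x$ is globally a function of $r$, and we integrate along rays from $r=0$. Adding $f$ gives the splitting of $U_{x'}$. ∎

**Lemma 11.** *If $V$ is a nonquadratic factor of $F$ and $V'$ is any factor of $F$, then $V'=V$ or $V'\perp V$.*

*Proof.* The projector $P'$ onto $V'$ commutes with every Hessian of $F$, hence with differences of Hessians of $\varphi(P\theta)$. If $\dim V=1$, these include a nonzero multiple of $P$.

If $\dim V\geq2$, write $\varphi=\chi(\|P\theta-o\|^2)$, where $\chi''\ne0$ at some positive radius. Comparing points at that radius shows that $P'$ commutes with $uu^T-u'u'^T$ for all orthonormal $u,u'\in V$.

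In both cases every nonzero vector of $V$ is an eigenvector of $P'$, so $V\perp V'$ or $V\subset V'$. If $V\subset V'$, then $V'$ is also nonquadratic, and exchanging the roles gives $V'=V$. ∎

### Proof of Theorem 7

For sufficiency, the $\theta''$ block of $\mathcal V$ is $\beta^{-2}\partial W$, and the $\theta'$ block depends only on $\theta'$. That block has dimension at most one in case (a). It is $O(m)$-equivariant, hence radial, in case (b). In case (c) it equals $(S+\beta^2I)^{-1}(c\theta'-\bar a)$. Each is closed. For necessity there are two cases.

*Case 1: some $V=V_{xx'}$ is a nonquadratic factor of $U_x$.* Let $x''$ be a sample with $U_{x''}-U_x$ nonconstant. By Lemma 11, $V_{xx''}$ equals $V$ or is orthogonal to it.

Suppose it is orthogonal. Then $V$ is also a nonquadratic factor of $U_{x''}$, and $U_{x''}-U_{x'}$ depends on both $P\theta$ and $(I-P)\theta$. But Lemmas 10 and 11, applied to $U_{x''}$, make this difference a function of only one of them. This is a contradiction.

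So $V_{xx''}=V$ for all such $x''$. If $\dim V=1$, we have (a). Otherwise the centers agree, since a nonconstant radial function has only one center, and we have (b).

*Case 2: each $V_{xx'}$ is a quadratic factor of both losses.* Put $H_x=\partial_\theta^2U_x(0)$. By Lemma 10, any two of these matrices commute, and their difference is a multiple of an orthogonal projector. Diagonalize them simultaneously. The analytic map $(x,x')\mapsto H_{x'}-H_x$ then takes values in the finitely many lines spanned by coordinate projectors. Since $\mathcal X^2$ is connected, it takes values in one such line $\mathbb RP$.

Suppose that $H_x$ is not constant. The pairs with $H_x\ne H_{x'}$ are dense, and for them $V_{xx'}$ is the range $V$ of $P$. By continuity,

$$
U_x=\tfrac12c(x)\|P\theta\|^2-a(x)\cdot\theta+b(x)+W((I-P)\theta),\qquad a(x)\in V,
$$

for all $x$. If $\dim V=1$, we have (a). Otherwise the common centers give $c(x)a(x')=c(x')a(x)$ for a dense set of pairs, hence for all pairs. Since $c\not\equiv0$, we get $a(x)=c(x)o$ for a fixed $o$, which is (b).

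Suppose instead that $H_x$ is constant. All differences of losses are then affine, so $U_x=U_{x_0}-a(x)\cdot\theta+b(x)$ for a fixed sample $x_0$ with $a(x_0)=0$. By Lemma 10 and the assumption of Case 2, each nonzero $a(x)-a(x')$ is an eigenvector of $\partial_\theta^2U_{x_0}(\theta)$, with an eigenvalue independent of $\theta$.

Any two nonzero vectors $a(x)$ and $a(x')$ share their eigenvalue, because they are either parallel, or independent with a difference that is also an eigenvector. The Hessian is therefore a constant $c$ on the span of the $a(x)$. Taking this span as the $\theta'$ space gives (c). ∎
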